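\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Long memory of traders and short memory of markets\\ in the ergodic phase of multi-frequency minority games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the long-time fluctuations of the multi-frequency minority game throughout its ergodic phase, for random information and with the limit of many agents taken first. Agents choose deterministically or with multiplicative noise. They revise their choices either in batch or after extensive blocks of randomly sampled rounds. For every distribution of trading frequencies, the variances of the cumulated excess demand and volume grow at most linearly in time, so a spread of time scales cannot give them long memory. The agents' own choices behave differently. If decision or sampling noise is present, the level of decision noise is independent of the frequency, and not all agents choose at random, then for the frequency density $\kappa f^{\kappa-1}$ their Hurst exponent is $\max\{1/2,\,3/4-\kappa/2\}$. For $\kappa<1/2$ we also find the amplitude of this law, in terms of the noise strength, and the diffusion followed by occasional traders. The proofs assume neither time-translation invariance nor any decay of the response function.
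\end{abstract}

\section{Introduction}

Activity in financial markets stays correlated over very long times. A common explanation is that traders operate on very different time scales, since a superposition of independent processes with broadly distributed relaxation times has slowly decaying correlations \cite{granger}. Traders, however, are not independent. The minority game (MG) \cite{cz} is a natural setting in which to ask whether the explanation survives their interaction. In it, $N$ adaptive agents react to one of $P$ public information patterns. The ratio $\alpha=P/N$ controls a transition between an unpredictable market and a predictable, ergodic one \cite{cmz}.

The dynamical theory of the MG reduces the population to a single effective agent with colored noise and a retarded self-interaction \cite{hc,chs}. Its long-time analysis postulates time-translation invariance, finite integrated response and weak long-term memory. It then yields the persistent parts of the correlation functions, but not the way in which these are approached. Fluctuations have been studied through approximations. Marsili and Challet \cite{mc} derived a Langevin equation and its stationary law, and Granath and Perez-Diaz \cite{gp} modeled scores as confined random walks. Bouchaud, Giardina and M\'ezard \cite{bgm} linked the random-walk character of scores to volume correlations when agents may abstain.

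The colored minority game (CMG), in which each agent trades with a frequency $f$ of his own, is due to Marsili and Piai \cite{mp}. They motivated it by suggesting that the spread of trading time scales may explain long-range correlations in volume, and they studied its statics for the density $q(f)=\kappa f^{\kappa-1}$. De Martino \cite{dm} derived its effective-agent equations and its phase diagrams, with and without decision noise. Other kinds of heterogeneous time scales were considered in \cite{mcz}. These works do not determine what a scale-free distribution of frequencies does to correlations in time.

Here we answer this question in the whole ergodic phase. We treat deterministic choice and multiplicative noise, for batch updates and for updates after blocks of order $P$ random rounds, with $N\to\infty$ first (Sec.~2). We recover the persistent order parameters of \cite{dm} without the three postulates (Sec.~3). The main technical step shows that the retarded self-interaction, summed over $L$ time steps, can be replaced by an instantaneous one with an error smaller than any power of $L$ (Sec.~4). It follows that no frequency distribution gives long memory to excess demand or volume (Theorem~\ref{th:market}, Sec.~5). In the presence of noise, with noise levels independent of $f$ and some agents learning, we then bound the memory of individual choices from both sides for an arbitrary frequency distribution (Theorem~\ref{th:general}). For the power law, the variance of the time spent on a strategy grows as $L^{3/2-\kappa}$ when $\kappa<1/2$, and we compute the amplitude (Theorem~\ref{th:power}, Sec.~6). Section~7 discusses the mechanism and what remains open.

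\section{CMG with decision and sampling noise}

There are $N$ agents and $P$ patterns, with $P/N\to\alpha\in(0,\infty)$. Agent $i$ has a trading frequency $f_i\in(0,1]$ and a reliability $h_i\in[0,1]$. The pairs $(f_i,h_i)$ are i.i.d., with a law independent of $N$, and $\bar f$ is the mean frequency. Given these, the strategy entries $a_{i1}^\mu,a_{i2}^\mu$ are independent. They equal $+1$ or $-1$ with probability $f_i/2$ each, and $0$ otherwise. Put $\xi_i^\mu=(a_{i1}^\mu-a_{i2}^\mu)/2$ and $\omega_i^\mu=(a_{i1}^\mu+a_{i2}^\mu)/2$.

Each agent has a preference $y_i(t)$. The initial values are bounded, i.i.d. and independent of everything else. The agent plays
\[
s_i(t)=\eta_i(t)\sign y_i(t),\qquad \sign 0=1,
\]
where the $\eta_i(t)$ are independent signs with mean $h_i$. Thus $h_i=1$ is the deterministic rule and $h_i<1$ is the multiplicative decision noise of \cite{chs,dm}. The dynamics is
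\begin{equation}\label{game}
A^\mu(t)=\sqrt{\frac2N}\sum_j\big[\omega_j^\mu+\xi_j^\mu s_j(t)\big],\qquad
y_i(t+1)=y_i(t)-\sqrt{\frac2N}\sum_\mu\xi_i^\mu D^\mu(t),
\end{equation}
with $D^\mu(t)=n^\mu(t)A^\mu(t)$. The weights $n^\mu(t)$ have mean $1$ and variance $\nu\ge0$.

For $\nu=0$ this is the batch CMG of \cite{dm}. For $\nu>0$ we take the $n^\mu(t)/\nu$ to be independent Poisson variables of mean $1/\nu$. A time step is then a block of rounds, $P/\nu$ on average, each with its own random pattern. The rounds are scored as in the on-line game and choices are revised at the end of the block; updates of this kind were studied in \cite{gs}. We call the game \emph{noisy} if $\nu>0$ or $\Pr(h<1)>0$.

We are interested in the choices $s_i$, the excess demands $D^\mu$, and the volumes
\[
W^\mu(t)=N^{-1/2}\sum_i|\omega_i^\mu+\xi_i^\mu s_i(t)|,
\]
which count the agents who trade when $\mu$ occurs. For an observable $o_j(t)$ indexed by agents or by patterns, let $\bar o_j$ be its mean over $0\le t<M$. Its variance--time function is
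\begin{equation}\label{vt}
\VV_o(L)=\lim_{M\to\infty}\lim_{N\to\infty}\frac1M\sum_{t<M}\operatorname*{mean}_j\Big[\sum_{k<L}\big(o_j(t+k)-\bar o_j\big)\Big]^2 .
\end{equation}
The Hurst exponent is $\lim_L\log\VV_o(L)/(2\log L)$, and \emph{long memory} means $\VV_o(L)/L\to\infty$.

The inner limit in (\ref{vt}) is in probability. The outer one is taken along a sequence of horizons $M$ on which the countably many time averages used below converge, as does the time-averaged law of Sec.~4. Every sequence has such a subsequence, and the results hold for each of them. We denote these time averages by $\avg{\cdot}$. For the volume we only prove an upper bound, and both limits are read as upper limits.

The limit $N\to\infty$ is described by an effective agent and an effective pattern:
\begin{align}
y(t+1)&=y(t)+b\,z(t)-b^2\sum_{t'\le t}(1+G)^{-1}(t,t')\,s(t'),\qquad b=\sqrt{\alpha f},\label{agent}\\
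A(t)&=\zeta_0(t)-\sum_{t'<t}G(t,t')D(t'),\qquad D(t)=n(t)A(t).\label{pattern}
\end{align}
Here $s=\eta\sign y$. The processes $z$ and $\zeta_0$ are centered Gaussian and independent of $(f,h,y(0),\eta,n)$. Their covariances are $\E[D(t)D(t')]$ and $\E[f(1+s(t)s(t'))]$, respectively. The response function $G$ is strictly lower triangular and is defined through Gaussian integration by parts:
\begin{equation}\label{stein}
\alpha^{-1}\E[b\,s(t)z(t'')]=\sum_{t'<t}G(t,t')\,\E[z(t')z(t'')],\qquad t''<t .
\end{equation}
Since $(1+G)D=\zeta_0+(n-1)A$, the Gaussian process $\zeta=(1+G)z$ has covariance
\begin{equation}\label{cov}
\E[\zeta(t)\zeta(t')]=\bar f+\E[f s(t)s(t')]+\tau(t)\delta_{tt'},\qquad \tau(t)=2\nu\sigma^2(t),
\end{equation}
where $\sigma^2(t)=\E[A(t)^2]/2$ is the volatility. For $\nu=0$ these are the equations of \cite{dm}.

\begin{proposition}\label{pr:dmft}
Equations (\ref{agent})--(\ref{stein}) have a unique solution. Over any fixed number of steps, the empirical laws of $(f_i,s_i(\cdot))$ and of $D^\mu(\cdot)$ converge in probability, together with their second moments, to the laws of $(f,s(\cdot))$ and $D(\cdot)$.
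\end{proposition}

\begin{proof}
The equations are solved recursively in time. Suppose that (\ref{cov}) is nonsingular up to time $t-1$. By (\ref{agent}), $y(t)$ equals $b\zeta(t-1)$ plus a function of the earlier $\zeta$'s and of independent variables. Given those, $y(t)$ has a positive density. Hence $s(t)$ is not determined by the earlier choices, and (\ref{cov}) is nonsingular up to time $t$. So (\ref{stein}) always determines $G$, and $\Pr(y(t)=0)=0$ for $t\ge1$.

For the convergence we use the state-evolution theorem of Han \cite[Secs.~2.3 and 3]{han}. It concerns finitely many iterations that alternate multiplication by a random matrix, or its transpose, with smooth Lipschitz maps acting coordinatewise. The maps may depend on the coordinate. The entries must be independent, centered and, after multiplication by $\sqrt N$, uniformly sub-Gaussian; their variances are arbitrary. In empirical averages of pseudo-Lipschitz functions, each product can then be replaced by a Gaussian field plus a linear reaction term. The covariance of the field and the reaction coefficients are the variance-weighted sums of the second moments and of the mean derivatives of the multiplied vectors.

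We condition on the types, initial values, $\eta$ and $n$, and take the matrix $\sqrt{2/N}\,\xi_i^\mu$, whose entries have variance $f_i/N$. Given $\xi$, the $\omega_i^\mu$ are independent, bounded and symmetric. By the central limit theorem, the variables $\sqrt{2/N}\sum_i\omega_i^\mu$ can be coupled, with vanishing mean square error, to i.i.d. Gaussians of variance $\bar f$ independent of $\xi$. Truncate these and the $n^\mu$, and smooth the sign function at times $t\ge1$. The theorem gives the corresponding version of (\ref{agent})--(\ref{stein}). Here $\E[\partial D/\partial\zeta_0]=(1+G)^{-1}$, because $n(t)$ has mean one and is independent of $\partial A(t)/\partial\zeta_0$.

The regularizations are removed by induction on $t$. At finite $N$ the errors vanish in empirical mean square, because the matrix has bounded norm with probability tending to one and $y(t)$ has no atom at $0$. The regularized effective processes converge because, in addition, (\ref{cov}) is nonsingular.
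\end{proof}

\section{Persistent order parameters}

Let $\clip(x)=\max\{-bh,\min\{x,bh\}\}$ and let $X$ be a standard Gaussian independent of $(f,h)$. Define $\rho>0$ and $r$ by
\begin{equation}\label{static}
\rho^2=\bar f+\alpha^{-1}\E[\clip(\rho X)^2],\qquad r=\alpha^{-1}\Pr(\rho|X|<bh).
\end{equation}
There is exactly one such $\rho$, since the right side of the first equation divided by $\rho^2$ decreases strictly from $\infty$ to $0$. In the notation of \cite{dm}, $\rho^2=\bar f+c$ and $r=\chi/(1+\chi)$. The ergodic phase $\alpha>\alpha_c$ is the region $r<1$. \emph{We assume $r<1$ from now on} and put
\[
\gamma=1-r=(1+\chi)^{-1}.
\]
Positive constants $c,C$ may depend on the parameters of the game and on exponents such as $\eps$, but not on $t$ or $L$.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product in $L^2$ of the effective agent. Let $\HH$ be the closed linear span of the $\zeta(t)$ and $\Pi$ the orthogonal projection on it. For a finite sum $x=\sum_tx_t\zeta(t)$ put
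\[
\Theta x=\sum_tx_t\,b\,s(t),\qquad \ell x=\sum_tx_t,\qquad wx=\big(\sqrt{\tau(t)}\,x_t\big)_{t\ge0}.
\]
Then (\ref{cov}) reads
\begin{equation}\label{iso}
(x,x')=\bar f\,\ell x\,\ell x'+\alpha^{-1}(\Theta x,\Theta x')+wx\cdot wx'.
\end{equation}
The three maps therefore extend continuously to $\HH$, with $\|\Theta\|\le\sqrt\alpha$. Equation (\ref{stein}) says that $(Gz)(t)=\alpha^{-1}\Pi(bs(t))$. Hence $\E[A(t)^2]^{1/2}\le\sqrt2+\alpha^{-1/2}$ by (\ref{pattern}), and $\tau(t)$, $\|\zeta(t)\|$, $\|z(t)\|$ are bounded. With $Y=y/b$ and $\KK=1-\alpha^{-1}\Pi\Theta$, the effective process becomes
\begin{equation}\label{eff}
z(t)=\KK\zeta(t),\qquad Y(t+1)-Y(t)=z(t)-\Theta z(t).
\end{equation}
From (\ref{iso}) we get the identity
\begin{equation}\label{adj}
(\KK x,x')=\bar f\,\ell x\,\ell x'+wx\cdot wx'-\alpha^{-1}(\Theta x,\,x'-\Theta x').
\end{equation}

\begin{proposition}\label{pr:static}
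There is $x_*\in\HH$ with $\|x_*\|=\rho$, $\ell x_*=1$, $wx_*=0$, $\KK x_*=\gamma x_*$ and $\Theta x_*=\clip(x_*)=:bm$. The time averages of $z$ converge in $L^2$ to $\gamma x_*$, and $Y(t)/t\to g:=\gamma(x_*-bm)$ in probability.
\end{proposition}

The proof matches two bounds modeled on Gordon's Gaussian comparison inequality \cite{gordon}.

\begin{proof}
For a unit vector $X\in\HH$ and a random variable $|\varphi|\le bh$ let
\[
\Phi(\varphi)=(\bar f+\alpha^{-1}\|\varphi\|^2)^{1/2}-\alpha^{-1}(\varphi,X).
\]
This functional is strictly convex, and $\varphi_X=\clip(\rho X)$ satisfies the first-order condition for its minimum. Since $(\varphi_X,X)=\alpha r\rho$, the minimum equals $\gamma\rho$.

Let $X_t=\sum_{t'<t}z(t')$, so that $Y(t)-Y(0)=X_t-\Theta X_t$. We have $w\zeta(t)\cdot wX_t=0$ and $\E[bs(t)Y(t)]=\E[bh|Y(t)|]$. Take $X=X_t/\|X_t\|$, or any unit vector if $X_t=0$. Then (\ref{adj}) gives
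\begin{align*}
(z(t),X_t)&\le\bar f\,\ell X_t-\alpha^{-1}\E\big[bh|X_t-\Theta X_t|\big]+C\\
&\le\bar f\,\ell X_t+\alpha^{-1}(\varphi_X,\Theta X_t)-\alpha^{-1}(\varphi_X,X_t)+C\le\gamma\rho\|X_t\|+C,
\end{align*}
where the last step uses Cauchy--Schwarz and (\ref{iso}). Thus $\|X_{t+1}\|^2\le(\|X_t\|+\gamma\rho)^2+C$, and $\limsup\|X_t\|/t\le\gamma\rho$.

Let $x$ be a weak limit point of $t^{-1}\sum_{t'<t}\zeta(t')$. The decision noise averages to zero, so $x$ belongs to the convex set
\[
\ell x=1,\qquad wx=0,\qquad|\Theta x|\le bh,\qquad\|\KK x\|\le\gamma\rho .
\]
Any $x$ in this set satisfies $\|\KK x\|\ge(\KK x,X)=\Phi(\Theta x)\ge\gamma\rho$ with $X=x/\|x\|$. All these inequalities are equalities, so $\Theta x=\varphi_X$, $\|x\|=\rho$ and $\KK x=\gamma x$. A convex subset of a sphere is a single point, which we call $x_*$. Hence $X_t/t\to\gamma x_*$ weakly, and strongly by the bound on its norm. The last claim follows from (\ref{eff}).
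\end{proof}

The agents in $F=\{|x_*|<bh\}$ have $g=0$ and are called fickle. Note that $\Pr(F)=\alpha r$. The others are frozen. Put
\[
p(t)=b\,(h\sign Y(t)-m),\qquad \theta=b\,(h-|m|).
\]
On $F^c$ we have $g\ne0$ almost surely, so $1_{F^c}\,p(t)\to0$ in $L^2$. On $F$, $\theta=bh-|x_*|$ is the smaller of the two values of $|p(t)|$. Since $x_*$ has a bounded density,
\begin{equation}\label{mass}
\Pr(F,\ \theta\le u\mid f,h)\le Cu .
\end{equation}
The strength of the noise felt by fickle agents will turn out to be
\begin{equation}\label{temp}
T(t)=\E[f(1-h^2)1_{F^c}]+2\nu\sigma^2(t).
\end{equation}
For $\nu=0$ it is a constant determined by (\ref{static}).

\section{Low-frequency response}

For the window $[t,t+L)$ define
\begin{gather*}
Z=\sum_{k<L}(\zeta(t+k)-x_*),\qquad I=\Theta Z=b\sum_{k<L}(s(t+k)-m),\qquad \bar I=\sum_{k<L}p(t+k),\\
R=\KK Z,\qquad e=R-\gamma Z,\qquad \Delta=1_F\,(Y(t+L)-Y(t)).
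\end{gather*}
We add the subscripts $t,L$ when needed. The difference $I-\bar I$ is a martingale with increments bounded by $2b$, even after conditioning on $\zeta$ and $(f,h)$. By (\ref{eff}),
\begin{equation}\label{window}
\Delta=1_F(R-\Theta R)=1_F\big[\gamma(Z-I)+e-\Theta e\big].
\end{equation}
If $e$ were zero, a fickle agent would feel a Gaussian noise and an instantaneous restoring force. The agents responsible for long memory are a vanishing fraction of the population, and the error $\Theta e$ could be concentrated on them. We therefore need much more than $\|e\|=o(\sqrt L)$.

The first lemma combines the standard estimate for subgradient methods, with a moving reference point as in \cite{sz}, and an argument of John--Nirenberg type \cite{jn}. Let $V(Y)=b(h|Y|-mY)\ge0$ and $v(t)=\E V(Y(t))$.

\begin{lemma}\label{le:energy}
We have $\|R_{t,L}\|^2+\|\Delta_{t,L}\|^2\le CL(1+v(t))$. For every $M$, the fraction of times $t<M$ with $v(t)>\lambda$ is at most $Ce^{-c\lambda}$.
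\end{lemma}

\begin{proof}
Apply (\ref{adj}) with $x=\zeta(t+k)-x_*$ and $x'=R_{t,k}$. The first two terms vanish, and averaging over $\eta(t+k)$ gives
\[
\|R_{t,k+1}\|^2-\|R_{t,k}\|^2\le C-\frac2\alpha\E\big[p(t+k)\,(Y(t+k)-Y(t)-kg)\big].
\]
Now $p\,g\le0$, and $p(t+k)$ is a subgradient of $V$ at $Y(t+k)$. Summing over $k$,
\[
0\le\|R_{t,L}\|^2\le CL+\frac2\alpha\sum_{k<L}\big(v(t)-v(t+k)\big).
\]
With (\ref{window}) this proves the first claim. It also shows that every forward average of $v$ starting at $t$ is at most $v(t)+C_1$. By (\ref{eff}) we can also arrange that $|v(t+1)-v(t)|\le C_1$.

Take $\lambda\ge v(0)$ and a maximal run of times in $[0,M)$ with $v>\lambda$. It starts at a value at most $\lambda+C_1$, so the mean of $v-\lambda$ over it is at most $2C_1$. Hence at most half of its times have $v>\lambda+4C_1$. Iterating proves the second claim.
\end{proof}

In the next lemma, $o(1)$ refers to $t\to\infty$ at fixed $L$.

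\begin{lemma}\label{le:dec}
We have $\|Z\|\le C\|R\|+o(1)$, $(R,x_*)=o(1)$, and
\begin{gather}
\|e\|\le C\|\Pi\Delta\|+o(1),\label{proj}\\
\Big|\gamma\|Z\|^2-\sum_{k<L}T(t+k)\Big|\le C\|Z\|\,\|1_F(Z-I)\|+C\|e\|^2+o(1).\label{var}
\end{gather}
Moreover, the time averages of $s$ converge to $m$ in $L^2$.
\end{lemma}

\begin{proof}
A vector $x\in\HH$ orthogonal to $x_*$ is independent of $(f,h,x_*)$, so $\Pi(1_Fx)=\alpha r\,x$. Also $\Pi(1_Fx_*)=\alpha r'x_*$ with $0\le r'\le r$, because $1_F$ decreases in $|x_*|$. Hence $\|\Pi1_F\|\le\sqrt{\alpha r}$. The operator $\BB=\alpha^{-1}\Pi1_F\Theta$ thus has norm at most $\sqrt r<1$, and $1-\BB$ is invertible.

The variable $1_{F^c}(I-\bar I)$ is orthogonal to $\HH$, so
\begin{equation}\label{RB}
R=(1-\BB)Z-\alpha^{-1}\Pi(1_{F^c}\bar I)=(1-\BB)Z+o(1).
\end{equation}
This bounds $\|Z\|$. The first equality, for the window $[0,M)$, also gives $Z_{0,M}/M\to0$ by Proposition~\ref{pr:static}. Applying $\Theta$ and using $|s|\le1$ proves the claim on $s$.

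By (\ref{adj}), $(R,x_*)=-\alpha^{-1}(\bar I,x_*-bm)$. This is $o(1)$ since $x_*-bm$ vanishes on $F$. Projecting (\ref{window}) and using (\ref{RB}),
\[
\alpha^{-1}\Pi\Delta=rR-\BB R+o(1)=(1-\BB)R-\gamma R+o(1)=(1-\BB)e+o(1),
\]
which proves (\ref{proj}). Finally, (\ref{iso}) gives
\[
\|Z\|^2=\alpha^{-1}\|I\|^2+\sum_{k<L}\tau(t+k)=\alpha^{-1}\|1_FI\|^2+\sum_{k<L}T(t+k)+o(1).
\]
Replacing $1_FI$ by $1_FZ$ costs at most $C\|Z\|\,\|1_F(Z-I)\|$. Further, $\alpha^{-1}\|1_FZ\|^2=r\|Z\|^2+O((Z,x_*)^2)$ and $\gamma(Z,x_*)=-(e,x_*)+o(1)$. This gives (\ref{var}).
\end{proof}

The case $L=1$ gives $(z(t),x_*)\to\gamma\rho^2$. Since $\|z(t)\|^2=2(1+\nu)\sigma^2(t)$, we conclude that $\liminf T(t)>0$ in every noisy game.

We now observe the process from a uniformly random time $t<M$. We record the \emph{static} variables $(f,h,x_*)$ and the shifted sequences $1_FY$, $\sign Y$, $s$ and $\zeta$. We also record the \emph{environment}, by which we mean the shifted sequence $T$ and the covariances of the shifted $\zeta$'s and $x_*$. These laws are tight, by Lemma~\ref{le:energy} and the bound $\theta|Y|\le V(Y)$. Their limit $\PP$ as $M\to\infty$ is the law of a stationary process indexed by $\mathbb Z$. No invariance of the original process is being assumed, and the environment may be random under $\PP$.

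The static variables have the same law for all $M$, so indicators of static events pass to the limit. Under $\PP$ the subscript $L$ refers to the window $[0,L)$. On $F$, (\ref{window}) becomes
\begin{equation}\label{walk}
Y(L)-Y(0)=-\gamma\sum_{k<L}p(k)+U_L+\err_L,\qquad U_L=\gamma(Z_L-I_L+\bar I_L),
\end{equation}
where $U$ and $\err$ are additive over adjacent windows. For every static event $S\subset F$,
\begin{equation}\label{mom}
\EE[1_S(Z_L^6+U_L^6)]\le C\,\PP(S)L^3,\qquad \EE[1_F\err_L^2]\le C\avg{\|e_{t,L}\|^2}.
\end{equation}
For the first bound, split $Z=Z^\perp+x_*(Z,x_*)/\rho^2$. The Gaussian $Z^\perp$ is independent of $S$, $x_*$ is bounded on $F$, and $\avg{\|Z\|^6}\le CL^3$ by the two lemmas. The martingale $I-\bar I$ obeys the same bound. The second bound is Fatou's lemma.

Call $a\in(0,1/2]$ \emph{admissible} if $\avg{\|e_{t,L}\|^2}\le CL^{2a}$ for all $L$. By the two lemmas, $a=1/2$ is admissible. We next show that a small error forces the scores to be confined.

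\begin{lemma}\label{le:tail}
Let $a$ be admissible, let $0<u\le\beta\le\sqrt\alpha$, and let $S\subset F\cap\{b\le\beta,\ \theta\ge u\}$ be static. For all $\lambda>0$,
\[
\PP(S,\ |Y(0)|>\lambda)\le\frac{C\,\PP(S)}{(u\lambda)^3}+C\,\frac\beta u\,\log^2\!\Big(\frac{2\beta}u\Big)\,\frac{(\lambda/\beta)^{2a}}{\lambda^2}.
\]
\end{lemma}

\begin{proof}
We treat $Y(0)>\lambda$; the other sign is symmetric. We may assume $\lambda\ge32\beta$, since otherwise $u\lambda$ is bounded. Let $l=\lfloor\lambda/(32\beta)\rfloor$ and cut the past into blocks $[-jl,-(j-1)l)$, $j\ge1$. As $|p|\le2\beta$, the drift term in (\ref{walk}) moves $Y$ by at most $\lambda/16$ within a block.

Call a time \emph{bad} if $U+\err$, accumulated since the start of its block, exceeds $\lambda/4$ in absolute value. Let $n_j$ count the bad times of block $j$. If $Y(-jl)>\lambda/2$, then $Y>0$ and $p\ge u$ at all other times of the block. The total drift over the block is then at most $-\gamma ul+3\beta n_j$.

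Suppose that, for all $j\ge1$,
\[
\text{(i)}\quad3\beta(n_1+\dots+n_j)\le\frac{\gamma ulj}4,\qquad\qquad
\text{(ii)}\quad(U+\err)_{[-jl,0)}\le\frac\lambda4+\frac{\gamma ulj}4 .
\]
If $J\ge1$ is the first index with $Y(-Jl)\le\lambda/2$, then
\[
Y(0)\le\frac\lambda2+\frac\lambda{16}-\frac34\gamma ul(J-1)+\frac\lambda4+\frac{\gamma ulJ}4<\lambda .
\]
If there is no such index, the same sum shows that $Y(-jl)\to\infty$. This has probability zero by stationarity. It remains to bound the probability that (i) or (ii) fails on $S$.

For (i), the maximal ergodic inequality and (\ref{mom}) give the bound
\[
\frac{C\beta}{ul}\EE[1_Sn_1]\le\frac{C\beta}u\Big(\frac{\PP(S)l^3}{\lambda^6}+\frac{l^{2a}}{\lambda^2}\Big).
\]
This is of the required size, as $(\beta/u)(\beta\lambda)^{-3}\le(u\lambda)^{-3}$.

For (ii), decompose each interval into dyadic unions of blocks, using at most one of each length. Then (\ref{mom}) gives
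\[
\EE\Big[1_S\max_{j\le J}U_{[-jl,0)}^6\Big]\le C\,\PP(S)(Jl)^3,\qquad
\EE\Big[1_F\max_{j\le J}\err_{[-jl,0)}^2\Big]\le CJl^{2a}\log^2(2J).
\]
Take $J_i=2^i\lceil\beta/u\rceil$ and $J_{-1}=0$. For $J_{i-1}<j\le J_i$ the right side of (ii) is at least $c2^i\lambda$, while $J_il\le C2^i\lambda/u$. Markov's inequality and a sum over $i\ge0$ finish the proof.
\end{proof}

Conversely, by (\ref{proj}), confined scores force the error to be small. Each passage around this loop improves the exponent.

\begin{proposition}\label{pr:boot}
For every $\eps>0$, $\ \avg{\|e_{t,L}\|^2}\le CL^\eps$.
\end{proposition}

\begin{proof}
Let $a$ be admissible, $L\ge2$ and $u_0=L^{-(1-a)/(1+a)}$. A unit vector of $\HH$ is a standard Gaussian. Truncating it at $C\sqrt{\log L}$ gives
\[
\|\Pi\Delta\|\le C\sqrt{\log L}\;\E|\Delta|+\|\Delta\|/L .
\]
We split $\E|\Delta|$. The event $\theta\le u_0$ contributes at most $C\sqrt{u_0}\|\Delta\|$, by (\ref{mass}). The events $|\Delta|\le1$ and $|\Delta|>L$ contribute at most $1+\|\Delta\|^2/L$. By Lemma~\ref{le:energy}, the squares of these terms have time average at most $Cu_0L$.

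The rest is bounded by $O(\log^2L)$ terms $2\lambda\pi_t$, indexed by $u=2^iu_0<\sqrt\alpha$ and $\lambda=2^j\le L$ with $i,j\ge0$, where
\[
\pi_t=\Pr(S_u,\ |\Delta_{t,L}|>\lambda),\qquad S_u=F\cap\{u<\theta\le2u\}.
\]
At each time, (\ref{mass}) and Lemma~\ref{le:energy} give $\pi_t\le C(1+v(t))\min\{u,L/\lambda^2\}$. On average, Lemma~\ref{le:tail} with $\beta=\sqrt\alpha$ gives
\[
\avg{\pi_t}\le2\,\PP(S_u,\ |Y(0)|>\lambda/3)\le Cu\min\{1,(u\lambda)^{-3}\}+Cu^{-1}\lambda^{2a-2}\log^2L .
\]
The times with $v(t)>C\log L$ have density at most $L^{-2}$. Multiplying the two bounds therefore yields
\[
\lambda^2\avg{\pi_t^2}\le C\log^3L\,\Big[1+\lambda^{2a}\min\Big\{1,\frac L{u\lambda^2}\Big\}\Big]\le C\,(L/u_0)^a\log^3L .
\]
Both $u_0L$ and $(L/u_0)^a$ equal $L^{2a/(1+a)}$. By (\ref{proj}), $\avg{\|e\|^2}\le CL^{2a/(1+a)}\log^8L$. So every exponent in $(a/(1+a),1/2]$ is admissible, and the infimum of the admissible exponents is $0$.
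\end{proof}

\section{Arbitrary frequency distribution}

We begin with two estimates for a static event $S\subset F\cap\{b\le\beta\}$, where $1/L\le u\le\beta\le\sqrt\alpha$:
\begin{align}
\EE[1_S(Z_L-I_L)^2]&\le C\,\PP(S)u^{-2}+CL^\eps\beta/u&&\text{if $\theta\ge u$ on $S$},\label{fast}\\
\EE[1_SI_L^2]&\le C\,\PP(S)(\beta uL^2+\beta^2L)&&\text{if $\theta\le u$ on $S$}.\label{slow}
\end{align}
To prove (\ref{fast}), note that (\ref{walk}) and $|I_L|\le CL$ imply
\[
|Z_L-I_L|\le C\big[\min\{|Y(0)|,L\}+\min\{|Y(L)|,L\}+|\err_L|+|Z_L|1_{|Z_L|>L}\big].
\]
For the first two terms, integrate Lemma~\ref{le:tail} over $\lambda\le L$, with a small $a$ supplied by Proposition~\ref{pr:boot}. For the last two, use (\ref{mom}).

To prove (\ref{slow}), note that given the static variables $p(k)$ has mean zero under $\PP$, by the last claim of Lemma~\ref{le:dec}. It takes the two values $b(\pm h-m)$, so its conditional variance is $b^2(h^2-m^2)\le2b\theta$. This bounds $\bar I_L$, and the martingale $I_L-\bar I_L$ gives the second term.

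\begin{theorem}\label{th:market}
Consider the game (\ref{game}) in the ergodic phase $r<1$, with any joint law of $(f,h)$ and any $\nu\ge0$. For every $\eps>0$,
\begin{align*}
\VV_D(L)&=\frac{\avg T}{1+\chi}\,L+O(L^{5/6+\eps}),\\
\VV_{\sqrt f s}(L)&=\big(\chi\avg T+\E[f(1-h^2)1_{F^c}]\big)L+O(L^{5/6+\eps}),
\end{align*}
and $\VV_W(L)\le CL$. In particular, neither excess demand nor volume has long memory.
\end{theorem}

\begin{proof}
The processes $D$ and $z$ have the same covariance. By Propositions~\ref{pr:dmft} and \ref{pr:static} and Lemma~\ref{le:dec},
\[
\VV_D(L)=\avg{\|R\|^2},\qquad\VV_{\sqrt fs}(L)=\alpha^{-1}\avg{\|I\|^2}=\avg{\|Z\|^2}-L\avg\tau .
\]
Take $\beta=\sqrt\alpha$ and $u_0=L^{-2/3}$. On $\{\theta\le u_0\}$ use (\ref{slow}), (\ref{mom}) and (\ref{mass}). On the dyadic classes of $\theta$ above $u_0$ use (\ref{fast}) and (\ref{mass}). The result is
\[
\avg{\|1_F(Z-I)\|^2}=\EE[1_F(Z_L-I_L)^2]\le C(u_0L+u_0^2L^2+L^\eps/u_0)\le CL^{2/3+\eps}.
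\]
Inserting this in (\ref{var}),
\begin{equation}\label{white}
\avg{\Big|\gamma\|Z_{t,L}\|^2-\sum_{k<L}T(t+k)\Big|}\le CL^{5/6+\eps}.
\end{equation}
Since $R=\gamma Z+e$, the two formulas follow.

The time-dependent part of $W^\mu$ is $N^{-1/2}\sum_id_i^\mu s_i(t)$, with $d_i^\mu=(|a_{i1}^\mu|-|a_{i2}^\mu|)/2$. For $\delta>0$, the matrix $d_i^\mu/\sqrt{f_i+\delta}$ has independent, centered, bounded entries of variance at most $1$. With probability tending to one, such a matrix has norm at most $C\sqrt N$, where $C$ depends only on $\alpha$ \cite{bvh}. Apply it to the centered window sums of $s_i$ and let $N\to\infty$, then $\delta\to0$. This gives $\VV_W\le C\VV_{\sqrt fs}$.
\end{proof}

Since $\avg{(Z,x_*)^2}\le CL^\eps$, estimate (\ref{white}) also holds with $Z^\perp$ in place of $Z$. We now give all agents the same weight.

\begin{theorem}\label{th:general}
Suppose that $r<1$, that the game is noisy, and that $h$ is independent of $f$ with $\Pr(h>0)>0$. For any law of $f$, put $\Psi(L)=\E\min\{L^2\sqrt f,\ L/\sqrt f\}$. Then for every $\eps>0$
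\[
c\,\Psi(L)-CL^{1+\eps}\le\VV_s(L)\le C\,\Psi(L)+CL^{1+\eps}.
\]
\end{theorem}

\begin{proof}
We have $\VV_s(L)=\EE[I_L^2/b^2]$, and we may take $L$ large. Frozen agents contribute at most $L$, since $p=0$ on $F^c$ under $\PP$. For $\beta=2^{-j}\sqrt\alpha$ let $q_\beta=\Pr(\beta/2<b\le\beta)$ and $F_\beta=F\cap\{\beta/2<b\le\beta\}$. By (\ref{mass}), $\PP(F_\beta)\le C\beta q_\beta$ and $\PP(F_\beta,\theta\le u)\le Cuq_\beta$.

If $\beta^2L<1$ we use $|I_L|\le2bL$. Otherwise we apply (\ref{slow}) on $\{\theta\le L^{-1/2}\}$, and (\ref{fast}) with (\ref{mom}) on the dyadic classes above it. This gives
\begin{equation}\label{dom}
\EE[1_{F_\beta}I_L^2/b^2]\le Cq_\beta\min\{\beta L^2,L/\beta\}+CL^{1/2+\eps}\beta^{-1}1_{\beta^2L\ge1}.
\end{equation}
Summing over $\beta$ proves the upper bound.

For the lower bound, fix $c_0>0$ with $\Pr(h\ge4c_0)>0$. Then $S=F_\beta\cap\{\theta\ge c_0\beta\}$ has $\PP(S)\ge c\beta q_\beta$. Let $n=\lceil K/(\beta^2L)\rceil$, where $K$ is a large constant. By (\ref{white}) for $Z^\perp$ and $\avg T>0$, we have $\EE[1_SZ_{nL}^2]\ge c\,\PP(S)nL$. By (\ref{fast}),
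\[
\EE[1_S(Z_{nL}-I_{nL})^2]\le C\,\PP(S)nL/K+C(nL)^\eps .
\]
Stationarity gives $\EE[1_SI_{nL}^2]\le n^2\EE[1_SI_L^2]$. For large $K$ we conclude that
\[
\EE[1_SI_L^2/b^2]\ge\frac{c\,q_\beta L}{n\beta}-\frac{C(nL)^\eps}{n^2\beta^2}.
\]
The first term is at least $cq_\beta\min\{\beta L^2,L/\beta\}$. For $\eps<1$, the second sums over $\beta$ to $O(L^{1+\eps})$.
\end{proof}

\section{Power-law frequency distribution}

Let now $q(f)=\kappa f^{\kappa-1}$ on $(0,1]$, as in \cite{mp,dm}. To state the result we need Brownian motion with a two-valued drift \cite{ks}. For $|\hat m|<1$, let $\Upsilon_{\hat m}$ be the stationary solution of
\begin{equation}\label{sde}
d\Upsilon=-(\sign\Upsilon-\hat m)\,dt+dB .
\end{equation}
Its invariant density is $(1-\hat m^2)e^{-2(|y|-\hat my)}$. With $d_\pm=1\mp\hat m$, define for $0<\kappa<1/2$ the finite positive number
\begin{equation}\label{J}
J(\kappa)=\frac1{\Gamma(\frac12-\kappa)}\int_0^\infty\frac{d\lambda}{\lambda^{\kappa+1/2}}\int_{-1}^1\frac{d_+d_-\;d\hat m}{\big(d_++\sqrt{d_+^2+2\lambda}\big)\big(d_-+\sqrt{d_-^2+2\lambda}\big)} .
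\end{equation}
Finally let $\bar T=\lim_LL^{-1}\sum_{k<L}T(k)$, which exists $\PP$-almost surely by the ergodic theorem. In a noisy game it lies between two positive constants. It equals $\lim T(t)$ whenever the volatility converges, and it is the constant (\ref{temp}) in the batch game.

\begin{theorem}\label{th:power}
Under the assumptions of Theorem~\ref{th:general}, let $q(f)=\kappa f^{\kappa-1}$.
\begin{itemize}
\item[(a)] For every $\kappa>0$, the Hurst exponent of the choices $s_i$ is $\max\{\frac12,\frac34-\frac\kappa2\}$.
\item[(b)] Let $\kappa<1/2$ and $0<\delta<1$. Condition $\PP$ on $S_L=F\cap\{\delta\le b\sqrt L\le1/\delta\}$. As $L\to\infty$, the variables $(b\sqrt L,h,m/h,\bar T)$ converge in law to a limit $(\hat b,h,\hat m,\bar T)$. Jointly with them, in the sense of finite-dimensional distributions,
\[
y(\lfloor Lt\rfloor)\longrightarrow\frac{\bar T}h\,\Upsilon_{\hat m}\Big(\frac{\hat b^2h^2\,t}{(1+\chi)\bar T}\Big),
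\]
where the Brownian motion in (\ref{sde}) is independent of these variables.
\item[(c)] For $\kappa<1/2$,
\[
\lim_{L\to\infty}\frac{\VV_s(L)}{L^{3/2-\kappa}}=\sqrt{\frac2\pi}\;\frac{8\kappa\,J(\kappa)}{(1-2\kappa)(3-2\kappa)}\;\frac{(1+\chi)^{\kappa+1/2}}{\alpha^\kappa\rho}\;\E[h^{2-2\kappa}]\;\EE[\bar T^{\kappa+1/2}].
\]
\end{itemize}
\end{theorem}

Part (b) says that a fickle agent of small frequency $f$ relaxes on the time scale $(1+\chi)\bar T/(\alpha fh^2)$.

\begin{proof}
(a) The function $\Psi(L)$ is of order $L^{3/2-\kappa}$, $L\log L$ or $L$ according as $\kappa$ is below, at or above $1/2$. Also $\VV_s\ge\VV_{\sqrt fs}\ge cL$ for large $L$, by Theorem~\ref{th:market}. Now apply Theorem~\ref{th:general}.

(b) On $F$ we have $x_*=bm$. Hence the law of $(\hat b,h,\hat m)=(b\sqrt L,h,m/h)$ restricted to $S_L$ is, up to a uniform factor $1+o(1)$,
\begin{equation}\label{law}
L^{-\kappa-1/2}\,\frac{2\kappa}{\alpha^\kappa\rho\sqrt{2\pi}}\;\hat b^{2\kappa}\,d\hat b\;\,h\Pr(dh)\;d\hat m .
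\end{equation}
In particular $\PP(S_L)$ is of order $L^{-\kappa-1/2}$, and $h>0$ almost surely in the conditional limit.

Let $\hat Z(t)$ and $\hat I(t)$, $t\in\mathbb R$, be the linear interpolations of $Z_{Lt}/\sqrt L$ and $\bar I_{Lt}/\sqrt L$, and put
\[
\hat Y(t)=Y(0)/\sqrt L+\gamma\big(\hat Z(t)-\hat I(t)\big).
\]
By Proposition~\ref{pr:boot}, $\EE[\err_{\lfloor Lt\rfloor}^2\mid S_L]/L=O(L^{\eps+\kappa-1/2})$. This tends to $0$ for small $\eps$, because $\kappa<1/2$. The martingale $I-\bar I$ is of order $1$ on $S_L$. So (\ref{walk}) shows that, for each $t$, in conditional probability,
\begin{equation}\label{close}
Y(\lfloor Lt\rfloor)/\sqrt L-\hat Y(t)\to0 .
\end{equation}

The process $\hat I$ is uniformly Lipschitz, and $\hat Z$ is tight by (\ref{mom}) and Kolmogorov's criterion. For fixed $\delta',K>0$ and small $a$, Lemma~\ref{le:tail} and (\ref{mass}) give
\[
\PP(|Y(0)|>K\sqrt L\mid S_L)\le C_\delta\,\delta'+C(\delta'K)^{-3}+o(1),
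\]
where the first term accounts for $\theta<\delta'/\sqrt L$. Thus $\hat Y$ is tight. By (\ref{close}), any limit of it has the same marginal law at all times.

The environment and $Z^\perp$ are independent of the static variables, and $Z^\perp$ is Gaussian given the environment. On $S_L$ we have $x_*=O(L^{-1/2})$, so $Z-Z^\perp$ is negligible. Estimate (\ref{white}) identifies the limiting variance of each increment of $\hat Z$, and hence all covariances. Therefore $\hat Z\to\sqrt{\bar T/\gamma}\,B$, with $B$ a two-sided Brownian motion independent of $(\hat b,h,\hat m,\bar T)$. By (\ref{close}), the signs of $Y(\lfloor Lt\rfloor)$ and $\hat Y(t)$ agree asymptotically wherever the latter stays away from $0$. Any limit thus satisfies
\begin{equation}\label{incl}
d\hat Y=-\gamma\hat bh\,(\varsigma(t)-\hat m)\,dt+\sqrt{\gamma\bar T}\,dB,
\end{equation}
with $|\varsigma|\le1$ and $\varsigma=\sign\hat Y$ almost everywhere on $\{\hat Y\ne0\}$.

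The drift in (\ref{incl}) is nonincreasing in $\hat Y$, so solutions driven by the same path preserve their order. On the event $|\hat Y(-n)|\le K$, the limit therefore lies between the solutions started from $\pm K$ at time $-n$. Given the parameters, these are copies of an ergodic diffusion that spends no time at $0$. As $n\to\infty$ they converge in law to the same stationary process. Being ordered, they have a difference that tends to $0$ in probability. Letting $K\to\infty$ identifies $\hat Y$ with the stationary diffusion. Rescaling gives
\[
\hat Y(t)=\frac{\bar T}{\hat bh}\,\Upsilon_{\hat m}(\Lambda t),\qquad\Lambda=\frac{\gamma\hat b^2h^2}{\bar T},
\]
and $y=bY$ proves (b).

(c) Let $C_{\hat m}(t)$ be the autocovariance of $\sign\Upsilon_{\hat m}$. It is nonnegative by reversibility. By the proof of (b), the bounded variable $I_L/(bL)$ converges in conditional law to $h\int_0^1(\sign\Upsilon_{\hat m}(\Lambda t)-\hat m)\,dt$. By (\ref{dom}), the agents outside $S_L$ contribute at most
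\[
C(\delta^{1+2\kappa}+\delta^{1-2\kappa})L^{3/2-\kappa}+CL^{1+\eps}
\]
to $\VV_s(L)$. Using (\ref{law}) and letting $L\to\infty$, then $\delta\to0$, the limit in (c) equals
\[
\frac{2\kappa}{\alpha^\kappa\rho\sqrt{2\pi}}\;\EE\Big[h^3\int_0^\infty\hat b^{2\kappa}d\hat b\int_{-1}^1d\hat m\int_0^1\!\!\int_0^1C_{\hat m}(\Lambda|t-t'|)\,dt\,dt'\Big].
\]
Change variable from $\hat b$ to $x=\Lambda|t-t'|$ and use
\[
\int_0^1\!\!\int_0^1|t-t'|^{-\kappa-1/2}dt\,dt'=\frac8{(1-2\kappa)(3-2\kappa)}.
\]
This gives the stated formula with $J(\kappa)=\frac12\int_{-1}^1d\hat m\int_0^\infty x^{\kappa-1/2}C_{\hat m}(x)\,dx$.

It remains to identify this with (\ref{J}). Let $k_\pm=\sqrt{d_\pm^2+2\lambda}-d_\pm$. The bounded solution of
\[
\lambda\phi-\tfrac12\phi''+(\sign y-\hat m)\phi'=\sign y-\hat m
\]
has derivative $\phi'(y)=2k_+k_-e^{-k_\pm|y|}/[\lambda(k_++k_-)]$ for $\pm y>0$. Integrating by parts against the invariant density, and using $k_\pm(k_\pm+2d_\pm)=2\lambda$,
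\[
\int_0^\infty e^{-\lambda x}C_{\hat m}(x)\,dx=\tfrac12\E\,\phi'(\Upsilon_{\hat m}(0))=\frac{2d_+d_-}{(k_++2d_+)(k_-+2d_-)} .
\]
Since $\int_0^\infty\lambda^{-\kappa-1/2}e^{-\lambda x}d\lambda=\Gamma(\frac12-\kappa)\,x^{\kappa-1/2}$, we obtain (\ref{J}).
\end{proof}

\section{Summary and discussion}

Under the assumptions of Theorem~\ref{th:power}, the ergodic phase of the CMG with power-law frequencies is divided by the line $\kappa=1/2$. This line does not appear in the phase diagrams of \cite{mp,dm}. Below it, the connected autocorrelation of the agents' choices is not summable, and the Hurst exponent varies continuously with $\kappa$. This resembles a Griffiths phase, with occasional traders as the rare slow regions. On both sides of the line, and for every other frequency distribution, excess demand and volume have no long memory.

The two facts have a simple common explanation. An agent of small frequency $f$ is fickle with probability of order $\sqrt f$, and he then relaxes in a time of order $1/f$. The mean correlation time of the population is thus of order $\E[f^{-1/2}]$, which diverges for $\kappa\le1/2$. In the variance of the volume, however, each agent has weight $f$, and this cancels his long relaxation time. The interaction only multiplies the result by a factor that is finite as long as there are fewer fickle agents than patterns. Within this model and phase, a spread of trading frequencies therefore does not explain long memory in volume.

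Several questions remain. We measured memory by variances over long windows, and we do not claim pointwise decay of correlation functions. For $\nu>0$ the amplitudes contain the volatility, which we have bounded but not computed. Blocks may contain an arbitrarily small multiple of $P$ rounds, but revision after every single round is not covered, and neither is additive decision noise. The noiseless batch game is covered by Theorem~\ref{th:market} only. Finally, the proof rests on the invertibility of $1-\BB$, which we have only for $r<1$. The behavior at and below $\alpha_c$ needs a different argument.

\end{document}
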